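\documentclass[12pt]{amsart}
\usepackage{amssymb}
\usepackage{mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\mk}{MK}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Pf}{Pf}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\renewcommand{\S}{\mathbb{S}}
\newcommand{\Sidak}{\v{S}id\'ak}
\numberwithin{equation}{section}

\begin{document}
\title[Equal area partitions and a nonlinear \Sidak\ inequality]{Equal area partitions of the sphere with asymptotically optimal diameter,\\ via a nonlinear \Sidak\ inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}
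\keywords{partitions of the sphere, Borsuk--Ulam theorem, \Sidak's inequality, equivariant localization}
\subjclass[2020]{52C17, 60E15, 55M20, 49Q22}

\begin{abstract}
We show that the least possible maximal Euclidean diameter in an equal area partition of $\S^{n-1}$ into $L$ sets is $2(n/L)^{(1+o(1))/(n-1)}$ as $L/n\to\infty$, uniformly in $n$. The lower bound holds for arbitrary coverings. It comes from a quantitative Borsuk--Ulam theorem: any $L$ real $1$-Lipschitz functions on $\S^{n-1}$ each differ by at most $(2+o(1))\sqrt{2\log(L/n)/n}$ at a common pair of antipodal points. To prove this we extend \Sidak's Gaussian inequality from linear functionals to nonlinear Lipschitz functions. For odd real functions the extension holds for large thresholds, with the sharp Gaussian exponent and a polynomial loss. For circle-equivariant complex functions it holds with no loss. We also give an application to sliced Monge--Kantorovich distances.
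\end{abstract}
\maketitle

\section{Introduction}
In this paper we determine how small the sets of an equal area partition of the unit sphere $\S^{n-1}\subset\R^n$ can be, in terms of both the dimension $n$ and the number $L$ of sets, asymptotically as $L/n\to\infty$. The main work lies in the lower bound. It rests on a Gaussian inequality for families of odd Lipschitz functions, which we prove by equivariant localization on a space of loops.

By an \emph{equal area partition} we mean a partition of $\S^{n-1}$ into finitely many Borel sets of the same Riemannian volume. We also deduce that, in the computation of max-sliced Monge--Kantorovich distances, nonlinear slices separate antipodal Dirac masses asymptotically no better than linear ones (see Corollary~\ref{cor: sliced} for the range of $L$).

For fixed $n$, equal area partitions with diameters $O(L^{-1/(n-1)})$ were asserted to exist by Stolarsky \cite{Sto}. They were constructed by Rakhmanov, Saff, and Zhou on $\S^2$ \cite{RSZ}, and by Feige and Schechtman \cite{FS} and Leopardi \cite{Leo} in every dimension; see \cite{GL,Voi} for more general spaces. Kitagawa and Takatsu \cite{KT} produce equal area partitions by optimal transport, estimate their diameters by twice the longest transport distance, and use them to discretize sliced Monge--Kantorovich distances. That application leads one to consider large $n$ and moderate $L$, say polynomial in $n$. The diameters are then close to $2$, and the question is how far below $2$ they can be pushed.

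There are two classical obstructions. The first is topological: by the Lusternik--Schnirelmann--Borsuk theorem \cite{Mat}, a covering by sets of diameter less than $2$ has more than $n$ members. The second is the isodiametric inequality, which bounds the volume of each set; it was applied to this problem by Larman and Tamvakis \cite{LT} (see also \cite{Kal}). For coverings by \emph{caps} the two obstructions are known to reinforce each other. By results of B\'ar\'any and F\"uredi \cite{BF}, Carl and Pajor \cite{CP}, and Gluskin \cite{Glu}, if $L\geq 2n$ caps of radius $r$ cover $\S^{n-1}$, then $\cos r\leq C\sqrt{\log(L/n)/n}$, whereas volume alone gives $\log L$ in place of $\log (L/n)$. The same gain appears in Spencer's discrepancy theorem \cite{Spe}. These results depend on linearity or convexity, and a set of diameter close to $2$ need not have any such structure. We show that the gain persists for arbitrary sets, with the sharp leading constant.

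We use the following notation. Throughout, $n\geq2$, and $c,C$ denote positive absolute constants which may change from line to line. The normalized volume measure on $\S^{n-1}$ is $\sigma_{n-1}$, and $\gamma_n$ is the standard Gaussian measure on $\R^n$. We write $B_r(\omega)$ for the closed cap with center $\omega$ and geodesic radius $r$, and $B_r$ if the center is irrelevant. The symbols $\diam$ and $\dist$, and all Lipschitz conditions, refer to the Euclidean distance. When $n$ and $L$ are given, we put
\[
\Lambda:=\log (L/n).
\]

\begin{definition}
We denote by $\Delta_n(L)$ the infimum of $\max_{l}\diam(D_l)$ over all equal area partitions $\{D_l\}_{l=1}^L$ of $\S^{n-1}$.
\end{definition}

Our first result gives the asymptotics of this quantity.

\begin{theorem}\label{thm: partition}
There is an absolute constant $C_0$ such that the following hold whenever $L\geq C_0n$.
\begin{enumerate}
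\item[(i)] If arbitrary sets $A_1,\dots,A_L$ cover $\S^{n-1}$, then
\[
\max_{1\leq l\leq L}\diam(A_l)\geq 2\left(\Lambda^{-6}\,\frac nL\right)^{\frac1{n-1}}.
\]
\item[(ii)] Define $r\in(0,\pi/2)$ by $\sin^{n-1}r=\Lambda^{10}n/L$. There are points $\omega_1,\dots,\omega_L\in\S^{n-1}$, not necessarily distinct, and an equal area partition $\{D_l\}_{l=1}^L$ with $D_l\subset B_r(\omega_l)$ for all $l$.
\end{enumerate}
Consequently,
\[
\Lambda^{-6}\,\frac nL\leq\left(\frac{\Delta_n(L)}2\right)^{n-1}\leq\Lambda^{10}\,\frac nL .
\]
\end{theorem}

For example, if $L=\lceil n^\beta\rceil$ with $\beta>1$ fixed, then
\[
\Delta_n(L)=2-\bigl(2(\beta-1)+o(1)\bigr)\frac{\log n}{n}\qquad\text{as }n\to\infty,
\]
while the volume bound has $\beta$ in place of $\beta-1$. The source of the improvement is our second result, a Borsuk--Ulam theorem for more functions than dimensions.

\begin{theorem}\label{thm: BU}
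Let $L\geq C_0n$, and let $f_1,\dots,f_L:\S^{n-1}\to\R$ be $1$-Lipschitz. Then there exists $\omega\in\S^{n-1}$ such that
\[
\max_{1\leq l\leq L}\lvert f_l(\omega)-f_l(-\omega)\rvert\leq 2\sqrt{\frac{2\Lambda+11\log\Lambda}{n}} .
\]
\end{theorem}

This bound is asymptotically sharp when $\Lambda\to\infty$ and $\Lambda/n\to0$, as Corollary~\ref{cor: sliced} will show.

The inequality of \Sidak\ \cite{Sid} and Khatri \cite{Kha} says that for $1$-Lipschitz \emph{linear} functionals $f_l$ on $\R^n$, the set $\{\lvert f_l\rvert\leq t_l\text{ for all }l\}$ has Gaussian measure at least $\prod_l\gamma_1([-t_l,t_l])$. Theorem~\ref{thm: BU} follows from part (i) of the next result, in which symmetry takes the place of linearity.

\begin{theorem}\label{thm: sidak}
There are absolute constants $t_0$ and $C$ such that the following hold for all $n$ and $L$.
\begin{enumerate}
\item[(i)] If $f_1,\dots,f_L:\R^n\to\R$ are odd and $1$-Lipschitz, and $t_1,\dots,t_L\geq t_0$, then
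\[
\gamma_n\bigl(\{\lvert f_l\rvert\leq t_l\text{ for all }l\}\bigr)\geq\exp\left(-C\sum_{l=1}^Lt_l^5\,e^{-t_l^2/2}\right).
\]
\item[(ii)] If $f_1,\dots,f_L:\C^n\to\C$ are $1$-Lipschitz with $f_l(e^{i\tau}z)=e^{i\tau}f_l(z)$ for all $\tau\in\R$ and $z\in\C^n$, and $t_1,\dots,t_L>0$, then
\[
\gamma_{2n}\bigl(\{\lvert f_l\rvert\leq t_l\text{ for all }l\}\bigr)\geq\prod_{l=1}^L\left(1-e^{-t_l^2/2}\right).
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Equality holds in (ii) for distinct coordinate functions. Coordinate functions also show that the exponent $t_l^2/2$ in (i) is optimal. Gaussian concentration and a union bound give (i) when $\sum_le^{-t_l^2/2}$ is small, but we need the opposite regime, in which a typical point may violate many of the constraints. The closest nonlinear results known to us are Gromov's waist theorem \cite{Gro} and Klartag's waist inequality for the cube \cite{Kla}, which bound from below the size of a fiber of a map or of its Euclidean neighborhoods.
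\end{remark}

\begin{remark}
The proof of Theorem~\ref{thm: sidak} uses the deformation invariance underlying the localization formulas of Duistermaat--Heckman \cite{DH}, Berline--Vergne \cite{BV}, and Atiyah--Bott \cite{AB}. In the real case there is no circle action on $\R^n$ to use, so we pass to loops with $x_{\tau+\pi}=-x_\tau$. The link between localization on loop spaces and Clifford algebras goes back to Witten and Atiyah \cite{Ati}. Differentiating a Lipschitz function along a stationary Gaussian path is an idea of Maurey and Pisier \cite{Pis}, and the way the sharp exponent arises is modeled on the covariance argument of Bobkov, G\"otze, and Houdr\'e \cite{BGH}. Everything we need from these sources is proved below, in finite dimensions.
\end{remark}

Theorem~\ref{thm: partition} can also be read as a bound on the number of sets. For $0<r<\pi/2$, let $N(n,r)$ be the least number of sets of geodesic diameter at most $2r$ which cover $\S^{n-1}$. This is the chromatic number of the Borsuk graph, in which points at geodesic distance greater than $2r$ are adjacent. The two classical obstructions give $N(n,r)>n$ and $N(n,r)\geq1/\sigma_{n-1}(B_r)$. Up to a logarithmic factor, they multiply.

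\begin{corollary}\label{cor: borsuk}
For all $n\geq2$ and $0<r<\pi/2$, with $v:=\sigma_{n-1}(B_r)$,
\[
N(n,r)\geq\frac{c\,n}{v\log^7(1/v)} .
\]
\end{corollary}

\begin{remark}
The cap coverings of B\"or\"oczky and Wintsche \cite{BW} give $N(n,r)\leq Cnv^{-1}\log(2+\log(1/v))$. Thus what is new in Theorem~\ref{thm: partition}(ii) is only that the areas are exactly equal, for every $L\geq C_0n$. The partition there defines a transport map from $\sigma_{n-1}$ to $L^{-1}\sum_l\delta_{\omega_l}$ which moves no point farther than $r$. By part (i), bounding diameters through a transport distance, as in \cite{KT}, is therefore asymptotically optimal for well chosen points.

The powers of the logarithms are not optimized, and we do not determine the exact order of $N(n,r)$. In particular, Theorem~\ref{thm: partition}(i) adds nothing to the volume bound when $n\leq\Lambda^6$. We also do not know whether \Sidak's inequality holds verbatim for odd real Lipschitz functions.
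\end{remark}

\section{\Sidak\ inequalities for nonlinear functions}
We begin with the localization identity. Let $X=\R^{2N}$ have coordinates $z=(a_k,b_k)_{k=1}^N$, fix positive integers $m_1,\dots,m_N$ (the \emph{weights}), and set
\begin{gather*}
V:=\sum_km_k\,(b_k\partial_{a_k}-a_k\partial_{b_k}),\qquad
\theta:=\sum_k\frac{b_k\,da_k-a_k\,db_k}{2m_k},\\
\Omega:=d\theta=\sum_k\frac{db_k\wedge da_k}{m_k}.
\end{gather*}
The vector field $V$ generates a circle action which preserves $\theta$, and $\theta(V)=\lvert z\rvert^2/2$. For $\beta$ in the exterior algebra of $X^*$, define $[\beta]\in\R$ by requiring that the top degree part of $e^\Omega\wedge\beta$ be $[\beta]\,\Omega^N/N!$. Thus $[1]=1$ and $[db_k\wedge da_k]=m_k$, and $[\,\cdot\,]$ vanishes in odd degrees. For covectors $\xi_1,\dots,\xi_{2j}$ we have the Pfaffian formula
\begin{equation}\label{eqn: wick}
[\xi_1\wedge\dots\wedge\xi_{2j}]=\Pf\bigl([\xi_p\wedge\xi_q]\bigr)_{p,q=1}^{2j},
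\end{equation}
since both sides are multilinear and alternating, and they agree on coordinate covectors.

We call a smooth $1$-form $\alpha$ on $X$ \emph{tame} if it is invariant under the circle action, $\alpha(V)\geq0$, and the coefficients of $\alpha$ and $d\alpha$ grow at most exponentially in $\lvert z\rvert$.

\begin{lemma}\label{lem: DH}
Every tame $1$-form $\alpha$ satisfies $\int_Xe^{-\alpha(V)}\,[e^{d\alpha}]\,d\gamma_{2N}=1$.
\end{lemma}

\begin{proof}
For $0\leq t\leq1$, put $\Omega_t:=\Omega+t\,d\alpha$ and $H_t:=(\theta+t\alpha)(V)\geq\lvert z\rvert^2/2$. Invariance and Cartan's formula give $\iota_V\Omega_t=-dH_t$. Contracting the identity $\alpha\wedge\Omega_t^N=0$ with $V$, we obtain $\alpha(V)\,\Omega_t^N=N\,dH_t\wedge\alpha\wedge\Omega_t^{N-1}$. Therefore
\[
\partial_t\bigl(e^{-H_t}\Omega_t^N\bigr)
=Ne^{-H_t}(d\alpha-dH_t\wedge\alpha)\wedge\Omega_t^{N-1}
=N\,d\bigl(e^{-H_t}\alpha\wedge\Omega_t^{N-1}\bigr).
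\]
All of these forms have Gaussian decay, so by Stokes' theorem $\int_Xe^{-H_t}\Omega_t^N$ does not depend on $t$. Since $\Omega_1^N=[e^{d\alpha}]\,\Omega^N$, the ratio of its values at $t=1$ and $t=0$ is the integral in the statement.
\end{proof}

A norm $\lVert\cdot\rVert$ on $X^*$ will be called \emph{admissible} if
\[
\bigl\lvert[\xi_1\wedge\dots\wedge\xi_{2j}]\bigr\rvert\leq\lVert\xi_1\rVert\cdots\lVert\xi_{2j}\rVert
\]
for all $j$ and all covectors $\xi_p$. We extend such a norm to the exterior algebra. Namely, $\lVert\beta\rVert$ is the infimum of $\sum_i\lvert c_i\rvert\prod_p\lVert\xi_{i,p}\rVert$ over all finite representations $\beta=\sum_ic_i\,\xi_{i,1}\wedge\dots\wedge\xi_{i,j_i}$, where $j_i=0$ is allowed. The extension is subadditive and submultiplicative, and $\lvert[\beta]\rvert\leq\lVert\beta\rVert$. For a $2$-form $\beta$ and covectors $\xi,\eta$, the identity $(\xi\wedge\eta)^2=0$ gives
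\begin{equation}\label{eqn: exp}
\lVert e^{\beta+\xi\wedge\eta}\rVert=\lVert e^\beta\wedge(1+\xi\wedge\eta)\rVert\leq e^{\lVert\beta\rVert}\bigl(1+\lVert\xi\rVert\lVert\eta\rVert\bigr).
\end{equation}
The last factor is linear rather than exponential in $\lVert\xi\rVert\lVert\eta\rVert$. This is what will allow us to impose hard constraints.

Forms of even degree commute. Hence Lemma~\ref{lem: DH}, applied to a sum of tame forms $\alpha_1,\dots,\alpha_L$, shows that for any admissible norm
\begin{equation}\label{eqn: product}
\int_X\prod_{l=1}^L W(\alpha_l)\,d\gamma_{2N}\geq1,\qquad\text{where }W(\alpha):=e^{-\alpha(V)}\lVert e^{d\alpha}\rVert .
\end{equation}
It remains to construct one form for each function, and to bound its weight $W$ pointwise.

In both parts of Theorem~\ref{thm: sidak} we may assume that the $f_l$ are smooth. Indeed, convolution with a radial mollifier supported in a ball of radius $\eta$ preserves the hypotheses and changes each function by at most $\eta$. The sets $\{\lvert f_l\rvert\leq t_l+\eta\text{ for all }l\}$ decrease to the set in question as $\eta\searrow0$.

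\begin{proof}[Proof of Theorem~\ref{thm: sidak}(ii)]
Take $N=n$ and all weights equal to $1$. Identify $X$ with $\C^n$ by $z_k=b_k+ia_k$, so that $V$ generates multiplication by $e^{i\tau}$. Here $[\xi\wedge\eta]=\langle\xi,J\eta\rangle$ for an orthogonal map $J$. By \eqref{eqn: wick},
\[
[\xi_1\wedge\dots\wedge\xi_{2j}]^2
=\langle\xi_1\wedge\dots\wedge\xi_{2j},\,J\xi_1\wedge\dots\wedge J\xi_{2j}\rangle\leq\prod_p\lvert\xi_p\rvert^2,
\]
so the Euclidean norm is admissible.

Let $w$ be a smooth, positive, nonincreasing function on $[0,\infty)$ which is constant near infinity and satisfies $\int_0^\infty w(u)e^{-u}du=1$. Define $h$ by
\[
e^{-h(\rho)}=\int_0^\infty w(\rho+u)e^{-u}\,du .
\]
Then $h(0)=0$, $h'\geq0$, $h$ is constant near infinity, and $e^{-h}(1+h')=w$. For a smooth function $f=p+iq$ as in the statement, put $\rho:=\lvert f\rvert^2/2$ and
\[
\alpha:=\frac{h(\rho)}{2\rho}\,(p\,dq-q\,dp).
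\]
This form is smooth and invariant, with $\alpha(V)=h(\rho)$ and $d\alpha=h'(\rho)\,dp\wedge dq$, so it is tame. Since $\lvert dp\rvert,\lvert dq\rvert\leq1$, the estimate \eqref{eqn: exp} gives $W(\alpha)\leq w(\rho)$. Thus \eqref{eqn: product} yields
\[
\int\prod_{l=1}^Lw_l\bigl(\lvert f_l\rvert^2/2\bigr)\,d\gamma_{2n}\geq\prod_{l=1}^L\int_0^\infty w_l(u)e^{-u}\,du
\]
for all such functions $w_l$, where by homogeneity the normalization is no longer needed. We finish by letting $w_l$ converge pointwise and boundedly to the indicator function of $[0,t_l^2/2]$.
\end{proof}

For the real case, fix an integer $M\geq2$. Let $X$ consist of the families $z=(a_m,b_m)$ of vectors in $\R^n$, indexed by the odd integers $1\leq m<M$. We give the weight $m$ to each of the $n$ coordinate pairs of $(a_m,b_m)$. Define linear maps $x_\tau:X\to\R^n$ by
\[
x_\tau(z):=\sum_m c_m(a_m\cos m\tau+b_m\sin m\tau),\qquad c_m:=\frac{\sqrt8}{\pi m}\left(1-\frac mM\right).
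\]
Then $x_{\tau+\pi}=-x_\tau$, and the circle action is the shift in $\tau$. Under $\gamma_{2N}$, the vector $x_0$ is centered Gaussian with covariance $\sum_mc_m^2$ times the identity, and $\sum_mc_m^2\to1$ as $M\to\infty$.

\begin{lemma}\label{lem: clifford}
There is an admissible norm on $X^*$ such that $\lVert d(f\circ x_\tau)\rVert\leq\sqrt{2/\pi}$ everywhere, for every $\tau$ and every smooth $1$-Lipschitz function $f:\R^n\to\R$.
\end{lemma}

\begin{proof}
For $u\in\R^n$ let $\xi_{\tau,u}:=d\langle x_\tau,u\rangle$. These covectors span $X^*$. We take the norm whose unit ball is the convex hull of $\{\sqrt{\pi/2}\,\xi_{\tau,u}:\tau\in\R,\ \lvert u\rvert\leq1\}$. Since $d(f\circ x_\tau)=\xi_{\tau,\nabla f(x_\tau)}$, only admissibility needs proof. By multilinearity, it suffices to show that
\begin{equation}\label{eqn: generators}
\bigl\lvert[\xi_{\tau_1,u_1}\wedge\dots\wedge\xi_{\tau_{2j},u_{2j}}]\bigr\rvert\leq(2/\pi)^j\qquad\text{if all }\lvert u_p\rvert\leq1 .
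\end{equation}
Let $Y_1,\dots,Y_{2j}$ be independent angles distributed according to the Fej\'er kernel, so that $\mathbb E e^{imY_p}=(1-\lvert m\rvert/M)_+$. The Fourier series of $\sgn\sin\tau$ is $\frac4\pi\sum_{m\text{ odd}}m^{-1}\sin m\tau$. Hence, for $p\neq q$,
\begin{align*}
[\xi_{\tau_p,u_p}\wedge\xi_{\tau_q,u_q}]
&=\langle u_p,u_q\rangle\sum_mm\,c_m^2\sin m(\tau_p-\tau_q)\\
&=\frac2\pi\,\mathbb E\bigl(\langle u_p,u_q\rangle\sgn\sin(T_p-T_q)\bigr),
\end{align*}
where $T_p:=\tau_p+Y_p$. Each monomial of a Pfaffian involves disjoint pairs of indices. By independence and \eqref{eqn: wick}, the bracket in \eqref{eqn: generators} therefore equals
\[
(2/\pi)^j\,\mathbb E\Pf\bigl(\langle u_p,u_q\rangle\sgn\sin(T_p-T_q)\bigr)_{p,q}.
\]

We claim that this Pfaffian has absolute value at most $1$ almost surely. The $T_p$ are almost surely distinct modulo $\pi$. Replacing $(T_p,u_p)$ by $(T_p\pm\pi,-u_p)$ does not change the matrix, and permuting the indices changes at most the sign of the Pfaffian. So we may assume $\pi>T_1>\dots>T_{2j}\geq0$, in which case the entries above the diagonal are $\langle u_p,u_q\rangle$.

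Choose a linear map $\Gamma$ from $\R^n$ to Hermitian matrices with $\Gamma(u)\Gamma(u')+\Gamma(u')\Gamma(u)=2\langle u,u'\rangle I$. Let $S(u_1,\dots,u_{2j})$ be the normalized trace of $\Gamma(u_1)\cdots\Gamma(u_{2j})$. Moving $\Gamma(u_1)$ to the right end and using cyclicity of the trace, we get
\[
S(u_1,\dots,u_{2j})=\sum_{q=2}^{2j}(-1)^q\langle u_1,u_q\rangle\,S(u_2,\dots,\widehat{u_q},\dots,u_{2j}).
\]
This is the recursion for the Pfaffian, so the Pfaffian equals $S(u_1,\dots,u_{2j})$ (a classical identity, see \cite{CF}). As $\Gamma(u)$ has operator norm $\lvert u\rvert$, the claim follows.
\end{proof}

From now on we use the norm of Lemma~\ref{lem: clifford}. The next lemma provides the form attached to a single function.

\begin{lemma}\label{lem: barrier}
There are absolute constants $\lambda_0\geq4$ and $C_1$ with the following property. Let $f:\R^n\to\R$ be smooth, odd, and $1$-Lipschitz, and let $R>\lambda\geq\lambda_0$. Then there is a tame $1$-form $\alpha$ on $X$ such that
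\begin{align*}
W(\alpha)&\leq\exp\bigl(\lambda e^{-\lambda^2/2}\bigr)&&\text{everywhere},\\
W(\alpha)&\leq e^{-R/8}&&\text{wherever }\lvert f\circ x_0\rvert>\lambda+\frac{4\log\lambda+C_1}{\lambda}.
\end{align*}
\end{lemma}

\begin{proof}
\emph{Step 1: an invariant form.} Write $g_\tau:=f\circ x_\tau$, so that $Vg_\tau=\partial_\tau g_\tau$. For $0<s\leq\pi$, define functions on $X$ by
\[
\zeta_{\tau,s}:=\frac12\sqrt{\frac\pi s}\,(g_{\tau+s}-g_\tau),\qquad
\Theta_{\tau,s}:=\frac12\sqrt{\frac\pi s}\int_\tau^{\tau+s}g_{\tau'}\,d\tau'.
\]
Lemma~\ref{lem: clifford} gives
\begin{equation}\label{eqn: pair}
V\Theta_{\tau,s}=\zeta_{\tau,s},\qquad\lVert d\zeta_{\tau,s}\rVert\leq\sqrt{2/s},\qquad\lVert d\Theta_{\tau,s}\rVert\leq\sqrt{s/2}.
\end{equation}
Since $f$ is odd, we also have $\zeta_{\tau,\pi}=-g_\tau$. Next, put $\varepsilon:=e^{-\lambda^2/2}$ and
\[
\varphi(u):=e^{-\lambda^2}\cosh(\lambda u),\qquad\chi(u):=\varepsilon\int_0^\lambda e^{-y^2/2}\sinh(yu)\,dy .
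\]
Integrating the $y$-derivative of $e^{-y^2/2}\cosh(yu)$ over $[0,\lambda]$, we find
\begin{equation}\label{eqn: stein}
0\leq\chi'(u)=u\chi(u)+\varepsilon-\varphi(u).
\end{equation}
Moreover $u\chi(u)\geq0$, $\lvert\varphi'\rvert\leq\lambda\varphi$, and $e^{\lambda(\lvert u\rvert-\lambda)}\leq2\varphi(u)$. For $0\leq y\leq\lambda$ we have $y\lvert u\rvert\leq y\lambda+\lambda(\lvert u\rvert-\lambda)_+$, and hence
\[
\lvert\chi(u)\rvert\leq\frac12e^{\lambda(\lvert u\rvert-\lambda)_+}\int_0^\lambda e^{-(\lambda-y)^2/2}\,dy\leq1+2\varphi(u).
\]

Let $P$ be the law of an independent pair $(\tau,s)$ in which $\tau$ is uniform on $[0,2\pi)$, while $s$ equals $\pi$ with probability $1/2$ and is otherwise uniform on $(0,\pi)$. Define
\begin{gather*}
\beta:=\int\chi(\zeta_{\tau,s})\,d\Theta_{\tau,s}\;P(d\tau,ds),\\
F:=\int\varphi(\zeta_{\tau,s})\,dP,\qquad
E:=\int\sqrt{s/\pi}\;\varphi(\zeta_{\tau,s})\,dP .
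\end{gather*}
Because $g_\tau(z)$ is jointly smooth, all $z$-derivatives of $\zeta_{\tau,s}$ and $\Theta_{\tau,s}$ are locally bounded, uniformly in $(\tau,s)$. So $\beta$ is a smooth $1$-form and $E,F$ are smooth functions on $X$. All three are invariant, as $\tau$ is uniform. By \eqref{eqn: pair}, we have $\beta(V)=\int\zeta_{\tau,s}\chi(\zeta_{\tau,s})\,dP\geq0$ and $\lVert d\beta\rVert\leq\int\chi'(\zeta_{\tau,s})\,dP$. Together with \eqref{eqn: stein} and the bounds following it, this yields
\begin{equation}\label{eqn: certificate}
\lVert d\beta\rVert\leq\beta(V)+\varepsilon-F,\qquad\lVert\beta\rVert\leq2+3F,\qquad\lVert dE\rVert\leq\lambda F,\qquad E\leq F .
\end{equation}
Since $\lvert\zeta_{\tau,s}(z)\rvert\leq C_M\lvert z\rvert$ for a constant $C_M$ depending on $M$, all of these quantities grow at most exponentially.

\smallskip
\emph{Step 2: a barrier at $E=1$.} Choose a smooth nondecreasing function $h$ with $h=\lambda$ on $[0,1/2]$, $h=R$ on $[1,\infty)$, and $h'\leq h^2$. This is possible because $1/h$ has to decrease by less than $1/4$ on an interval of length $1/2$. The form $\alpha:=h(E)\beta$ is tame, and $d\alpha=h(E)\,d\beta+h'(E)\,dE\wedge\beta$. By \eqref{eqn: exp} and \eqref{eqn: certificate},
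\[
W(\alpha)\leq e^{h(E)(\varepsilon-F)}\bigl(1+h'(E)\,\lambda F(2+3F)\bigr).
\]
Where $E\leq1/2$, the right side is at most $e^{\lambda\varepsilon}$. Where $E>1/2$, we have $F>1/2\geq2\varepsilon$. Writing $y:=h(E)F\geq\lambda/2$ and using $\lambda\leq h$, we then obtain
\[
W(\alpha)\leq e^{-y/2}(1+14y^3)\leq e^{-y/4}\leq e^{-h(E)/8},
\]
provided $\lambda_0$ is large. Thus $W(\alpha)\leq e^{\lambda\varepsilon}$ everywhere, and $W(\alpha)\leq e^{-R/8}$ where $E>1$.

\smallskip
\emph{Step 3: chaining.} It remains to bound $\lvert g_0\rvert$ at a point of $X$ where $E\leq1$. We argue in the manner of Garsia, Rodemich, and Rumsey \cite{GRR}. At such a point,
\begin{equation}\label{eqn: E}
\int_0^{2\pi}\varphi(g_\tau)\,d\tau\leq4\pi,\qquad
\int_0^{2\pi}\!\!\int_0^\pi\sqrt{s/\pi}\;\varphi(\zeta_{\tau,s})\,ds\,d\tau\leq4\pi^2 .
\end{equation}
Let $0<\ell\leq1$. The inequality $y\leq\log A+e^y/A$, with $y=\lambda(\lvert u\rvert-\lambda)$ and $A=\ell^{-5/2}$, gives
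\[
\lvert u\rvert\leq\lambda+\tfrac52\log(1/\ell)+\ell^{5/2}\varphi(u).
\]
Since $\lvert g_{\tau+s}-g_\tau\rvert=2\sqrt{s/\pi}\,\lvert\zeta_{\tau,s}\rvert$, the second bound in \eqref{eqn: E} now implies
\begin{equation}\label{eqn: osc}
\frac1{\ell^2}\int_0^\ell\!\!\int_0^\ell\lvert g_\tau-g_{\tau'}\rvert\,d\tau\,d\tau'\leq C\sqrt\ell\,\bigl(\lambda+\log(1/\ell)\bigr).
\end{equation}
Let $G_j$ be the mean of $g_\tau$ over $[0,\ell_j]$, where $\ell_j:=2^{-j}\lambda^{-4}$. Then $G_j\to g_0$, and $\lvert G_{j+1}-G_j\rvert$ is at most twice the left side of \eqref{eqn: osc} with $\ell=\ell_j$. Summing over $j\geq0$ gives $\lvert g_0-G_0\rvert\leq C/\lambda$. Finally, Jensen's inequality and the first bound in \eqref{eqn: E} give
\[
e^{\lambda(\lvert G_0\rvert-\lambda)}\leq2\varphi(G_0)\leq8\pi\lambda^4 .
\]
Hence $\lvert g_0\rvert\leq\lambda+(4\log\lambda+C_1)/\lambda$, with $C_1$ independent of $n$ and $M$.
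\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: sidak}(i)]
Let $t_0$ be the value of $\lambda+(4\log\lambda+C_1)/\lambda$ at $\lambda=\lambda_0$. By continuity, we can write $t_l=\lambda_l+(4\log\lambda_l+C_1)/\lambda_l$ with $\lambda_l\geq\lambda_0$. Then $t_l^2/2\leq\lambda_l^2/2+4\log\lambda_l+C$, so
\[
\Sigma:=\sum_{l=1}^L\lambda_le^{-\lambda_l^2/2}\leq C\sum_{l=1}^Lt_l^5e^{-t_l^2/2}.
\]
Let $K\subset\R^n$ be the closed set where $\lvert f_l\rvert\leq t_l$ for all $l$. For $R>\max_l\lambda_l$, insert in \eqref{eqn: product} the forms which Lemma~\ref{lem: barrier} attaches to the pairs $(f_l,\lambda_l)$. This gives
\[
1\leq e^{\Sigma}\left(\gamma_{2N}(\{x_0\in K\})+e^{-R/8}\right).
\]
Letting $R\to\infty$, we find $\gamma_{2N}(\{x_0\in K\})\geq e^{-\Sigma}$. As $M\to\infty$, the law of $x_0$ converges weakly to $\gamma_n$. Since $K$ is closed, $\gamma_n(K)\geq e^{-\Sigma}$.
\end{proof}

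\section{Diameters of partitions of the sphere}
In this section $C_0$ is a sufficiently large absolute constant, so that $\Lambda$ is as large as we need.

\begin{proof}[Proof of Theorem~\ref{thm: BU}]
Put
\[
\kappa:=\sqrt{\frac{2\Lambda+11\log\Lambda}{n}},\qquad
\rho:=\left(1-\frac1\Lambda\right)\sqrt n,\qquad
t:=\sqrt{2\Lambda+10\log\Lambda},
\]
so that $t_0\leq t<\rho\kappa$. If the theorem fails, the sets $A_l:=\{\omega: f_l(\omega)-f_l(-\omega)>2\kappa\}$ and their negatives cover $\S^{n-1}$. We discard those which are empty. For $\omega,\omega'\in A_l$,
\[
4\kappa<f_l(\omega)-f_l(-\omega')+f_l(\omega')-f_l(-\omega)\leq2\lvert\omega+\omega'\rvert .
\]
Consider the truncated cones $K_l:=\{a\omega:a\geq\rho,\ \omega\in A_l\}$. From
\[
\lvert a\omega+a'\omega'\rvert^2=(a-a')^2+aa'\lvert\omega+\omega'\rvert^2
\]
we see that $\dist(K_l,-K_l)\geq2\rho\kappa$. The function
\[
F_l(x):=\tfrac12\bigl(\dist(x,-K_l)-\dist(x,K_l)\bigr)
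\]
is odd and $1$-Lipschitz, and $\lvert F_l\rvert>t$ on $K_l\cup(-K_l)$. These sets cover $\{\lvert x\rvert\geq\rho\}$. Theorem~\ref{thm: sidak}(i) therefore gives
\[
\gamma_n(\{\lvert x\rvert\leq\rho\})\geq\exp\bigl(-CLt^5e^{-t^2/2}\bigr)\geq\exp\bigl(-Cn\Lambda^{-5/2}\bigr).
\]
On the other hand, Chernoff's bound gives
\[
\gamma_n(\{\lvert x\rvert\leq\rho\})\leq(\rho^2/n)^{n/2}e^{(n-\rho^2)/2}\leq\exp\bigl(-n\Lambda^{-2}\bigr).
\]
The two estimates are incompatible for large $\Lambda$.
\end{proof}

We will use three estimates for caps. For $0<r<\pi/2$ and $0<a\leq1$,
\begin{equation}\label{eqn: caps}
\frac{c\sin^{n-1}r}{1+\sqrt n\cos r}\leq\sigma_{n-1}(B_r)\leq\frac{\sin^{n-1}r}{2},\qquad
\sigma_{n-1}(B_{ar})\geq a^{n-1}\sigma_{n-1}(B_r).
\end{equation}
To see these, write
\[
\sigma_{n-1}(B_r)=k_n\int_0^r\sin^{n-2}u\,du=k_n\sin^{n-1}r\int_0^1\frac{y^{n-2}\,dy}{\sqrt{1-y^2\sin^2r}},
\]
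where the normalizing constant satisfies $k_n\geq c\sqrt n$. The first estimate follows by restricting to $y\geq1-1/n$, the second by comparing the last integral with its value at $r=\pi/2$, and the third from $\sin(au)\geq a\sin u$.

\begin{proof}[Proof of Theorem~\ref{thm: partition}(i)]
We may assume that the $A_l$ are closed and nonempty. Let $\Delta$ be their largest diameter.

Suppose first that $n\geq\Lambda^2$. Apply Theorem~\ref{thm: BU} to $f_l:=\dist(\cdot,A_l)$, and choose $l$ such that the resulting point $\omega$ lies in $A_l$. With $\kappa$ as above, there is $\omega'\in A_l$ with $\lvert\omega+\omega'\rvert\leq2\kappa$, so $\Delta^2\geq4(1-\kappa^2)$. Here $\kappa^2\leq3\Lambda/n\leq1/2$ and $n\kappa^4\leq9$. Therefore
\[
(\Delta/2)^{n-1}\geq\exp\left(-\frac n2(\kappa^2+\kappa^4)\right)\geq e^{-9/2}\Lambda^{-11/2}e^{-\Lambda}\geq\Lambda^{-6}\,\frac nL .
\]

Now suppose that $n<\Lambda^2$. We may assume $\Delta=2\sin r$ with $0<r<\pi/2$. We recall why $\sigma_{n-1}(A_l)\leq\sigma_{n-1}(B_r)$. By the spherical isoperimetric inequality, caps minimize the measure of geodesic neighborhoods among sets of given measure. So if $\sigma_{n-1}(A_l)>\sigma_{n-1}(B_r)$, then for some $\eta<\pi/2-r$ the $\eta$-neighborhood of $A_l$ has measure greater than $1/2$. It then contains an antipodal pair, and $A_l$ has geodesic diameter greater than $2r$, a contradiction. By \eqref{eqn: caps} we conclude that
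\[
(\Delta/2)^{n-1}\geq\sigma_{n-1}(B_r)\geq\frac1L\geq\Lambda^{-2}\,\frac nL .\qedhere
\]
\end{proof}

For the upper bound, we first allow a loss which is polynomial in the dimension. The construction combines a random covering, as in \cite{Rog,BW}, with the rounding of measures along a spanning tree used in \cite{FS,GL}. We place the centers along a chain of great circles so that the edges of the tree are very short.

\begin{lemma}\label{lem: base}
Let $b\geq2$, $0<r<\pi/2$, and $v:=\sigma_{b-1}(B_r)$. For every integer $M\geq Cb^3v^{-1}\log(1/v)$, there is an equal area partition of $\S^{b-1}$ into $M$ sets, each contained in a cap of radius $r$.
\end{lemma}

\begin{proof}
All distances in this proof are geodesic. Put $\ell:=r/(4b)$ and $q:=\lceil2\pi/\ell\rceil$, and let $Z$ be a maximal $\ell$-separated subset of $\S^{b-1}$. By \eqref{eqn: caps}, we have $\lvert Z\rvert\leq(8b)^{b-1}/v$ and $\sigma_{b-1}(B_{r-2\ell})\geq v/2$.

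Let $y_1,\dots,y_{K+1}$ be independent uniform points. For $1\leq k\leq K$, let $Q_k$ consist of $q$ equally spaced points, one of which is $y_k$, on the great circle through $y_k$ and $y_{k+1}$. The sets $Q_k$ with $k$ of a given parity are independent. By rotation invariance, the expected number of points of $Q_k$ in a cap $B$ is $q\sigma_{b-1}(B)$. A cap of radius $r$ meets a great circle in an arc of length at most $2r$, so it contains at most $8b+2\leq9b$ points of $Q_k$. In particular $qv\leq9b$, and we can choose an even $K$ such that $T:=Kqv$ satisfies
\[
36b\log(4\lvert Z\rvert)\leq T\leq36b\log(4\lvert Z\rvert)+18b\leq Cb^3\log(1/v).
\]

If $S$ is a sum of independent random variables with values in $[0,9b]$, then
\[
\mathbb P(S=0)\leq e^{-\mathbb ES/(9b)},\qquad\mathbb P(S\geq y)\leq e^{(2\mathbb ES-y)/(9b)} .
\]
Fix $z\in Z$ and a parity class. The expected number of points of this class is at least $T/4$ in $B_{r-2\ell}(z)$, and is $T/2$ in $B_r(z)$. Thus $B_{r-2\ell}(z)$ contains none of them with probability at most $1/(4\lvert Z\rvert)$, and the same bound holds for the event that $B_r(z)$ contains $2T$ or more. Take a union bound over $Z$, using one class for the first event and both classes for the second. We obtain an outcome in which, for every $z\in Z$, the cap $B_{r-2\ell}(z)$ contains at least one point and $B_r(z)$ contains at most $4T$ points.

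List the points of all the $Q_k$, with repetition, as $(p_j)$. The caps $B_{r-\ell}(p_j)$ cover each point of the sphere at least once and at most $4T$ times. Divide each atom of the finite algebra generated by these caps into parts of equal measure, one for each cap containing it. This produces a Borel partition $(P_j)$ with
\[
P_j\subset B_{r-\ell}(p_j),\qquad\sigma_{b-1}(P_j)\geq\frac v{8T}\geq\frac1M .
\]

Join two indices if the corresponding points are within distance $\ell$. This graph is connected, because each $Q_k$ is connected and $y_{k+1}\in Q_{k+1}$ lies on the circle carrying $Q_k$. Fix a rooted spanning tree, and treat the non-root indices in turn, each after its children. When $j$ is treated, it holds $P_j$ together with whatever its children have given it. It gives its parent a subset of the original set $P_j$, of measure less than $1/M$, chosen so that the measure it keeps is a multiple of $1/M$.

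At the end, every index $j$, including the root, holds a subset of $B_r(p_j)$ whose measure is a positive multiple of $1/M$. We cut these sets into pieces of measure $1/M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: partition}(ii)]
Put $\Lambda':=\Lambda-9\log\Lambda$. For $2\leq b\leq2\Lambda^2$, define $r_b\in(0,\pi/2)$ by $\sin^{b-1}r_b=e^{-\Lambda'}$. By \eqref{eqn: caps}, the number $v=\sigma_{b-1}(B_{r_b})$ is at least $c\Lambda^8e^{-\Lambda}$, so that $b^3v^{-1}\log(1/v)\leq Ce^\Lambda/\Lambda$. Hence Lemma~\ref{lem: base} applies with radius $r_b$ to every $M\geq e^\Lambda$. If $n\leq2\Lambda^2$, we take $b=n$ and $M=L$ and are done.

Suppose now that $n>2\Lambda^2$. We split the coordinates into blocks, as is customary in constructing polytopes with few vertices. Write $\R^n=\R^{b_1}\times\dots\times\R^{b_J}$, with $J\geq2$ and $\Lambda^2/2\leq b_j\leq2\Lambda^2$, and accordingly $\omega=(\omega^1,\dots,\omega^J)$. Choose integers $M_j\geq L/(2J)\geq e^\Lambda$ with sum $L$. The sets
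\[
W_j:=\left\{\omega\in\S^{n-1}:\lvert\omega^j\rvert^2\geq\left(1-\frac4\Lambda\right)\frac{b_j}n\right\}
\]
cover the sphere. We claim that for every $I\subset\{1,\dots,J\}$,
\begin{equation}\label{eqn: hall}
\sigma_{n-1}\Bigl(\bigcup_{j\in I}W_j\Bigr)\geq\sum_{j\in I}\frac{M_j}L .
\end{equation}

Only the case $1\leq k:=\lvert I\rvert<J$ needs proof. Take $\omega$ uniform, and reveal the numbers $\lvert\omega^j\rvert$ for $j\in I$ one at a time. Suppose that $\omega$ lies in none of the sets $W_i$ examined so far, and that the unrevealed blocks have total dimension $n'$. Their total squared norm is then at least $n'/n$. The share of the next block $j$ in this total has a beta distribution, with mean $b_j/n'$ and variance at most $(2/b_j)(b_j/n')^2$. By Chebyshev's inequality, the conditional probability that $\omega\notin W_j$ is at most $(2/b_j)(\Lambda/4)^2\leq1/4$. Consequently,
\[
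1-\sigma_{n-1}\Bigl(\bigcup_{j\in I}W_j\Bigr)\leq4^{-k}\leq\frac1{2(k+1)}\leq\frac{J-k}{2J}\leq\sum_{j\notin I}\frac{M_j}L,
\]
which is \eqref{eqn: hall}.

Consider the finite transport problem in which each atom of the algebra generated by the $W_j$ may send its mass to those $j$ for which $W_j$ contains it, and $j$ must receive $M_j/L$. By the max-flow min-cut theorem, \eqref{eqn: hall} ensures that it has a solution. The law of $(\lvert\omega^1\rvert,\dots,\lvert\omega^J\rvert)$ has no point masses. So this solution can be realized by a Borel partition $(U_j)$ of $\S^{n-1}$ which depends only on these norms, with $U_j\subset W_j$ and $\sigma_{n-1}(U_j)=M_j/L$.

For each $j$, take a partition of $\S^{b_j-1}$ into $M_j$ sets from Lemma~\ref{lem: base}. To each of its members $D\subset B_{r_{b_j}}(p)$, associate the set
\[
\{\omega\in U_j:\omega^j/\lvert\omega^j\rvert\in D\}.
\]
The direction $\omega^j/\lvert\omega^j\rvert$ is uniform and independent of the norms, so this set has measure $1/L$. We thus obtain an equal area partition into $L$ sets.

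Regard $p$ as a point of $\S^{n-1}$. Since $1-e^{-y}\geq y(1-y/2)$, we have
\[
\cos^2r_{b_j}\geq1-e^{-2\Lambda'/b_j}\geq\frac{2\Lambda'}{b_j}\left(1-\frac2\Lambda\right).
\]
Every $\omega$ in the set above therefore satisfies $\langle\omega,p\rangle>0$ and
\[
\langle\omega,p\rangle^2\geq\left(1-\frac4\Lambda\right)\frac{b_j}n\cos^2r_{b_j}\geq\frac{2(\Lambda'-6)}n .
\]
It follows that $(1-\langle\omega,p\rangle^2)^{(n-1)/2}\leq e^{7-\Lambda'}\leq\Lambda^{10}n/L$, that is, $\omega\in B_r(p)$. This proves (ii). The last assertion of the theorem follows from (i), (ii), and $\diam(B_r)=2\sin r$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor: borsuk}]
By the Lusternik--Schnirelmann--Borsuk theorem, $L:=\lceil C_0\rceil N(n,r)$ is at least $C_0n$. Repeating the sets of an optimal covering, we deduce from Theorem~\ref{thm: partition}(i) that
\[
\Lambda^{-6}e^{-\Lambda}\leq\sin^{n-1}r\leq e^{-(n-1)(\cos^2r)/2}.
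\]
Hence $n\cos^2r\leq C\Lambda$, and \eqref{eqn: caps} gives $v\geq c\Lambda^{-7}n/L$. If $\Lambda\leq\log(1/v)$, this is the required bound. Otherwise $L\geq n/v$, which suffices because $\log(1/v)\geq\log2$.
\end{proof}

\section{Application to sliced Monge--Kantorovich distances}
For $1\leq p<\infty$, let $\mk_p^{\R^k}$ denote the $p$-Monge--Kantorovich distance on the set $\mathcal P_p(\R^k)$ of probability measures with finite $p$th moment. Thus $\mk_p^{\R^k}(\mu,\nu)$ is the infimum of $(\mathbb E\lvert Y-Y'\rvert^p)^{1/p}$ over random vectors $Y,Y'$ with laws $\mu,\nu$. In \cite{KT}, sliced distances are approximated using finitely many projections $R^\omega(x):=\langle x,\omega\rangle$. Kolouri et al.\ \cite{KNS} proposed to replace projections by nonlinear functions, which suggests the following definition.

\begin{definition}
Let $\vec f=(f_l)_{l=1}^L$ be a family of $1$-Lipschitz functions from $\R^n$ to $\R$. For $\mu,\nu\in\mathcal P_p(\R^n)$, set
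\[
\mk_{p,\vec f}(\mu,\nu):=\max_{1\leq l\leq L}\mk_p^\R\bigl((f_l)_\sharp\mu,(f_l)_\sharp\nu\bigr),
\]
where $\sharp$ denotes the push-forward.
\end{definition}

The Lipschitz condition ensures that $\mk_{p,\vec f}\leq\mk_p^{\R^n}$, and one would like the two sides to be as close as possible. For Dirac masses very near each other, differentiating $\vec f$ reduces this question to linear slices. At a fixed scale there is no such reduction, but the answer turns out to be asymptotically the same.

\begin{corollary}\label{cor: sliced}
Let $1\leq p<\infty$ and $L\geq C_0n$.
\begin{enumerate}
\item[(i)] For every family $\vec f$ as above, there exists $\omega\in\S^{n-1}$ such that
\[
\mk_{p,\vec f}(\delta_\omega,\delta_{-\omega})\leq\sqrt{\frac{2\Lambda+11\log\Lambda}n}\cdot\mk_p^{\R^n}(\delta_\omega,\delta_{-\omega}).
\]
\item[(ii)] Let $f_l=R^{\omega_l}$, with the points $\omega_l$ of Theorem~\ref{thm: partition}(ii). If $\nu$ is a translate of $\mu\in\mathcal P_p(\R^n)$, in particular if both are Dirac masses, then
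\[
\mk_{p,\vec f}(\mu,\nu)\geq\left(1-e^{-\frac{2(\Lambda-10\log\Lambda)}{n-1}}\right)^{\frac12}\cdot\mk_p^{\R^n}(\mu,\nu).
\]
\end{enumerate}
If $\Lambda\to\infty$ and $\Lambda/n\to0$, both factors equal $(1+o(1))\sqrt{2\log(L/n)/n}$.
\end{corollary}

\begin{proof}
Part (i) is Theorem~\ref{thm: BU}, since $\mk_{p,\vec f}(\delta_\omega,\delta_{-\omega})=\max_l\lvert f_l(\omega)-f_l(-\omega)\rvert$ and $\mk_p^{\R^n}(\delta_\omega,\delta_{-\omega})=2$.

For (ii), let $\nu$ be the translate of $\mu$ by $y\neq0$. Translation is an optimal coupling by Jensen's inequality. Hence $\mk_p^{\R^n}(\mu,\nu)=\lvert y\rvert$ and $\mk_{p,\vec f}(\mu,\nu)=\max_l\lvert\langle y,\omega_l\rangle\rvert$. The point $y/\lvert y\rvert$ lies in some $D_l\subset B_r(\omega_l)$, so this maximum is at least $\lvert y\rvert\cos r$, and $\cos r$ is the factor in (ii). The last assertion follows by expanding the exponential.
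\end{proof}

\end{document}
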